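# Patchwork: Nearly Optimal Mini-Blocks for the AdaGrad Bound under Kronecker Structure

Claude

*Autonomous unpublished manuscript*

***Abstract*—Mini-block methods precondition each small group of weights separately, and their guarantees depend on how the groups are chosen. We determine how much the natural choices lose when the gradient second moment of a layer is a Kronecker product and a grouping is scored by the trace term of the AdaGrad regret bound. The benchmark is the best partition into arbitrary groups of at most $\tau$ weights. Consider a weight matrix whose two factors have constant diagonal. Grouping by shared input or shared output loses a factor $\tau^{1/4}$ in the worst case, up to powers of $\log\tau$, and so does cutting the matrix along a single grid. In contrast, rectangles of mixed shapes always come within $2^{O(\sqrt{\log\tau})}$ of the benchmark, and there are instances on which every partition into rectangles loses $2^{\Omega(\sqrt{\log\tau})}$. The guarantee for rectangles extends to weight tensors of any fixed order, and to arbitrary diagonals at a cost polylogarithmic in the layer size. It fails for the damped log-determinant score, under which rectangles can lose $\Omega(\tau^{1/10})$ when the diagonals vary widely. The results are asymptotic in $\tau$, and our construction takes time exponential in $\tau$.**

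***Index Terms*—AdaGrad, block-diagonal approximation, parameter grouping, Kronecker product, nuclear norm**

## I. Introduction

Full-matrix AdaGrad [2] is too expensive for a large layer, so several optimizers keep only small diagonal blocks of its preconditioner [1], [3], [4]. Given a partition $\Pi$ of the weights, the basic update for a group $S\in\Pi$ is

$$\theta_{t+1,S}=\theta_{t,S}-\eta\Big(\lambda I+\sum_{s\le t}g_{s,S}\,g_{s,S}^\top\Big)^{-1/2}g_{t,S}. \tag{1}$$

If every group has at most $\tau$ elements, the preconditioner takes at most $\tau$ numbers per weight.

Suppose that the objective is convex and the stochastic gradients satisfy $\mathbb E[g_tg_t^\top]\preceq\Sigma$. The analysis of [2], applied block by block to the projected method on a domain of diameter $\Delta$, bounds the expected error of the average of $T$ iterates by $O(\Delta\,\Phi(\Pi)/\sqrt T)$ for suitable $\eta$ and $\lambda$. Here

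$$\Phi(\Pi)=\sum_{S\in\Pi}\operatorname{tr}\big(\Sigma_S^{1/2}\big), \tag{2}$$

and $\Sigma_S$ is the principal submatrix on $S$. We call $\Phi(\Pi)$ the *cost* of the grouping. Compared with diagonal AdaGrad, a grouping lowers the cost by a factor between $1$ and $\sqrt\tau$.

In introducing MBAG, Lee [1, Sec. IV-C] asks which grouping makes good use of the memory budget. He lists three candidates: weights with a common input, weights with a common output, and hybrids of the two. These form a tiny part of all partitions. A group could, for example, take its weights from $\tau$ different rows and $\tau$ different columns.

We compare the candidates with the best unrestricted partition in the Kronecker model $\Sigma=A\otimes B$ that underlies K-FAC [5]. The difficulty is that a block $\Sigma_S$ is in general not a Kronecker product unless $S$ is a rectangle. Our contributions are the following, and Table I summarizes them.

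- We construct a partition into rectangles, called Patchwork, that is within $2^{O(\sqrt{\log\tau})}$ of optimal for factors with constant diagonal. General diagonals cost one more logarithmic factor.
- We prove a matching lower bound $2^{\Omega(\sqrt{\log\tau})}$ for all partitions into rectangles. Thus irregular groups can gain more than any power of $\log\tau$, but less than any power of $\tau$.
- We show that row and column groups, and single grids, have worst-case exponent exactly $1/4$.
- We show that rectangles can lose a power of $\tau$ under the log-determinant score of [1, Thm. 1].

| Grouping strategy | Worst-case cost relative to the optimum |
|---|---|
| Diagonal | $\sqrt\tau$ |
| Each group inside a row or a column | $\tau^{1/4}$, up to powers of $\log\tau$ |
| A single grid | $\tau^{1/4}$, up to powers of $\log\tau$ |
| Rectangles of mixed shapes | $2^{\Theta(\sqrt{\log\tau})}$ |

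TABLE I: The best grouping of each kind under the cost (2), for $\Sigma=A\otimes B$ with constant diagonals.

## II. Related Work

The closest works are those that propose small blocks for neural networks. TONGA [7] and MBF [4] group the weights of a unit. AdaBlock [3] and MBAG [1] allow arbitrary partitions and prove convergence for a given one, but neither compares its partition with the best possible one. Gefen [8] selects groups automatically, for the different purpose of sharing a scalar second moment. K-FAC [5] and Shampoo [6] store Kronecker factors directly, whereas we use Kronecker structure as a model in which to evaluate mini-blocks.

Partitions have also been chosen from matrix entries for block Jacobi [9] and block coordinate descent [10], and redrawn at random in every iteration [11]. Jambulapati et al. [12] approximate the best preconditioner generated by a given dictionary, such as the diagonal matrices. We know of no earlier bound comparing structured and unrestricted groupings of a Kronecker product.

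Several of our tools are classical. Greedy prices come from Chvátal's analysis of set cover [13]. Lemma 1(a) is a case of the partitioned-operator inequalities of Bhatia and Kittaneh [14]. Lemma 1(c) is in the spirit of King's multiplicativity theorem [15]. Pigeonholing on a multiscale profile is a standard regularization device, and our lower bounds use the fooling-set idea from communication complexity [16].

## III. Preliminaries

### A. Notations

Write $[n]=\{1,\dots,n\}$. The weights of a layer are indexed by *cells* $c=(i_1,\dots,i_k)\in[n_1]\times\dots\times[n_k]$. A fully connected layer has $k=2$ axes. A convolutional layer has $k=3$: output channel, input channel and kernel position.

For $\Sigma=A_1\otimes\dots\otimes A_k$, write $A_r$ as the Gram matrix of vectors $a^r_i$. Then $\Sigma$ is the Gram matrix of the vectors $v_c=a^1_{i_1}\otimes\dots\otimes a^k_{i_k}$. We identify indices with their vectors, allowing repeated vectors.

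For a family $S$ of vectors, $\nu(S)$ is the nuclear norm of the matrix having them as columns. Thus $\Phi(\Pi)=\sum_{S\in\Pi}\nu(S)$.

### B. Families of Groupings

A *grouping* is a partition of the cells into sets of size at most $\tau$. Let $\Phi^*$ be the least cost of a grouping, and let $\Phi_0=\sum_c\|v_c\|$ be the cost of singletons. The optimal *gain* is $\Gamma(\Sigma)=\Phi_0/\Phi^*$. These definitions also apply to a single factor.

In a *box grouping*, every group is a product $I_1\times\dots\times I_k$ of arbitrary index sets. For $k=2$, boxes are called rectangles. Two special cases are:

- a *line grouping*, in which each group varies along only one axis, possibly a different axis for each group;
- a *grid*, which is a product of one partition of each axis.

We put $\ell=\log_2\tau$ and $H=\lceil\sqrt\ell\,\rceil$, so that $1+\ell\le4^H$. Unequal diagonal entries enter through

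$$L_r=1+\log_2\min\Big\{n_r,\ \frac{\max_i(A_r)_{ii}}{\min_i(A_r)_{ii}}\Big\},\qquad W=\prod_{r=1}^kL_r .$$

For constant diagonals, $W=1$.

## IV. Patchwork Algorithm

Patchwork divides each axis into classes whose members benefit similarly from each group size. It then chooses a separate grid for every product of classes. Algorithm 1 gives the procedure.

### A. Pricing the Indices

Let $Y$ be a set of indices on one axis, and let $b\ge1$. The procedure $\mathrm{Greedy}(Y,b)$ repeatedly removes, from what remains of $Y$, a nonempty set $I$ with $|I|\le b$ that minimizes $\nu(I)/|I|$. This ratio is the *price* of each member of $I$. Every nonempty $I\subseteq Y$ with $|I|\le b$ satisfies

$$\nu(I)\ge|I|\min_{i\in I}\operatorname{price}(i), \tag{3}$$

because all of $I$ was available when its first member was removed. We perform the minimization by exhaustive search, in time $n_r^{O(\tau)}$.

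### B. Forming the Classes

Let $a_{\max}$ be the largest norm on an axis. For an integer $\sigma\ge0$, *scale* $\sigma$ consists of the indices with norm in $(\mu/2,\mu]$, where $\mu=2^{-\sigma}a_{\max}$.

Given a subset $Y$ of one scale, run $\mathrm{Greedy}(Y,\tau_t)$ with $\tau_t=\tau^{t/H}$ for each $t=0,\dots,H$. Define the *grade* and the *profile* of $i\in Y$ by

$$q_i(t)=\Big\lfloor\frac1H\log_2\frac{\mu}{\operatorname{price}_t(i)}\Big\rfloor,\qquad P_i(t)=\max_{s\le t}q_i(s).$$

The indices with the most common profile $P$ form a *class* $Z$. For each $t$, we record the rate

$$\rho_Z(t)=\mu\,2^{-H(P(t)+1)}$$

and a partition $\mathcal P_Z(t)$ of $Z$. This partition is the restriction to $Z$ of the output of $\mathrm{Greedy}(Y,\tau_s)$, where $s$ is the least index with $P(s)=P(t)$.

### C. Grouping Parameters

For a product of classes $\mathbf Z=Z_1\times\dots\times Z_k$, put

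$$\rho(\mathbf Z)=\min\Big\{\prod_r\rho_{Z_r}(t_r):\ t_1+\dots+t_k\le H\Big\}. \tag{4}$$

We cut $\mathbf Z$ along the grid $\mathcal P_{Z_1}(t_1)\times\dots\times\mathcal P_{Z_k}(t_k)$ given by a minimizer. Its boxes have size at most $\prod_r\tau_{t_r}\le\tau$.

**Algorithm 1: Patchwork**

**Input:** factors $A_1,\dots,A_k$ and group size $\tau$.

1. On each axis $r$, mark the indices in scales with $2^\sigma>n_r\tau$ as exceptional.
2. For every other nonempty scale, let $Y$ be its set of indices. Repeat $16^H$ times, or until $Y$ is empty: compute new prices on $Y$, form a class, and remove it from $Y$. Mark what remains as exceptional.
3. Cut every product of classes along the grid selected by (4).
4. Make every cell with an exceptional index a singleton.

## V. Approximation Analysis

We make two assumptions.

- A1 **Kronecker structure.** $\Sigma=A_1\otimes\dots\otimes A_k$, where each factor is positive semidefinite with positive diagonal.
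- A2 **Group size.** $\tau\ge2$ is an integer, and the same limit applies to all groupings being compared.

**Theorem 1.** *Under A1 and A2, Algorithm 1 returns a box grouping $\Pi$ with*

$$\Phi(\Pi)\le2^{10k\lceil\sqrt{\log_2\tau}\,\rceil}\sqrt W\;\Phi^*.$$

**Theorem 2.** *Under A1 and A2,*

$$\Gamma(\Sigma)\le\big(4(1+\ell)^{3/2}\big)^k\sqrt W\,\prod_{r=1}^k\Gamma(A_r).$$

*Consequently, some grouping that is both a line grouping and a grid has cost at most*

$$4(1+\ell)^{3/2}\,W^{1/(2k)}\,\tau^{(k-1)/(2k)}\,\Phi^*.$$

For a fully connected layer, Theorem 2 says that the better of row grouping and column grouping achieves the square root of the optimal gain, up to logarithms. Theorem 1 says that mixed rectangles achieve the full gain, up to a subpolynomial factor in $\tau$ and a logarithm of the layer size.

### A. Inequalities for Irregular Groups

**Lemma 1.** *The function $\nu$ has the following properties.*

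*(a) If $S_1,\dots,S_q$ are disjoint subsets of $S$, then $\sum_t\nu(S_t)^2\le\nu(S)^2$. In particular, $\nu$ is monotone and $\sum_t\nu(S_t)\le\sqrt q\,\nu(S)$.*

*(b) $\nu(S)\le\sum_{v\in S}\|v\|$ and $\nu(I\times J)=\nu(I)\nu(J)$.*

*(c) If $S=\bigcup_{i\in I}\{i\}\times S_i$, then $\nu(S)\ge\nu(I)\min_{i\in I}\nu(S_i)$.*

*Proof.* By duality, $\nu(S)$ is the maximum of $\sum_{c\in S}\langle x_c,v_c\rangle$ over contractions $X$ with columns $x_c$.

For (a), let $X_t$ be optimal for $S_t$. If $\sum_t\gamma_t^2=1$, then $[\gamma_1X_1,\dots,\gamma_qX_q,0]$ is a contraction, since $\sum_t\gamma_t^2X_tX_t^\top\preceq I$. Hence $\nu(S)\ge\sum_t\gamma_t\nu(S_t)$. Now maximize over $\gamma$.

Part (b) follows from the triangle inequality and the singular values of a Kronecker product.

For (c), write the cell vectors as $a_i\otimes b_j$, and let $w=\min_i\nu(S_i)$. Take $X=[x_i]$ optimal for $I$. For each $i$, scale an optimal contraction for $S_i$ to obtain a contraction $Y_i=[y_{ij}]$ with $\sum_{j\in S_i}\langle y_{ij},b_j\rangle=w$. The columns $x_i\otimes y_{ij}$ form a contraction, because

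$$\Big\|\sum_ix_i\otimes Y_i\gamma_i\Big\|^2\le\sum_i\|Y_i\gamma_i\|^2\le\sum_i\|\gamma_i\|^2$$

for all vectors $\gamma_i$. This contraction certifies $\nu(S)\ge w\sum_i\langle x_i,a_i\rangle=w\,\nu(I)$. ∎

Splitting groups into singletons in (a) gives

$$\Phi_0/\sqrt\tau\le\Phi^*\le\Phi_0. \tag{5}$$

**Lemma 2.** *Suppose that $\nu(I)\ge|I|\,w_r(|I|)$ for every nonempty $I\subseteq Z_r$ with $|I|\le\tau$, where $w_r\ge0$. Then every nonempty $S\subseteq Z_1\times\dots\times Z_k$ with $|S|\le\tau$ satisfies*

$$\nu(S)\ge\frac{|S|}{(1+\ell)^{k-1}}\min\Big\{\prod_rw_r(u_r):\ u_r\in\mathbb Z_{\ge1},\ \prod_ru_r\le|S|\Big\}.$$

*Proof.* We use induction on $k$, the case $k=1$ being the hypothesis. Slice $S$ by its first index, and let $m_1\ge m_2\ge\cdots$ be the sizes of the nonempty slices. There are at most $\tau$ of them, so

$$|S|\le\Big(\max_u u\,m_u\Big)\sum_{u\le\tau}\frac1u\le(1+\ell)\max_u u\,m_u.$$

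Fix a maximizing $u$. Keep the $u$ largest slices and trim each to exactly $m_u$ cells. Monotonicity, Lemma 1(c) and the induction hypothesis give

$$\nu(S)\ge u\,w_1(u)\cdot\frac{m_u}{(1+\ell)^{k-2}}\min_{u_2\cdots u_k\le m_u}\prod_{r\ge2}w_r(u_r).$$

Since $|S|/(1+\ell)\le u\,m_u\le|S|$, the claim follows. ∎

### B. Proof of Theorem 1

The next lemma shows that $\rho_Z$ describes a class from both sides. No small subset is cheaper than this rate, and the entire class can be partitioned at nearly this rate.

**Lemma 3.** *For every class $Z$ and every $t\in\{0,\dots,H\}$:*

*(a) $\nu(I)\ge|I|\rho_Z(t)$ for all $I\subseteq Z$ with $|I|\le\tau_t$;*

*(b) $\sum_{I\in\mathcal P_Z(t)}\nu(I)\le8^H|Z|\rho_Z(t)$.*

*Proof.* Let $Y$ be the set from which $Z$ was extracted. By Lemma 1(a,b), all prices lie in $(\mu/(2\sqrt\tau),\mu]$. Since $\ell\le H^2$, all grades lie in $\{0,\dots,H\}$. A profile is a nondecreasing sequence of $H+1$ such numbers, so there are at most $\binom{2H+1}{H}\le4^H$ profiles. Hence $|Y|\le4^H|Z|$.

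For $i\in Z$ we have $q_i(t)\le P(t)$, and so $\operatorname{price}_t(i)>\rho_Z(t)$. Part (a) follows from (3).

For (b), let $s$ be least with $P(s)=P(t)$. Then $q_i(s)=P(t)$ for every $i\in Z$. Every part of $\mathrm{Greedy}(Y,\tau_s)$ that meets $Z$ therefore has price at most $2^H\rho_Z(t)$. These parts have total cost at most $2^H|Y|\rho_Z(t)$, and restricting them to $Z$ cannot increase it. ∎

*Exceptional cells.* On each axis, the indices marked in Step 1 have total norm at most $a_{\max}/\tau$.

Each round of Step 2 removes at least a $4^{-H}$ fraction of $Y$. The fraction of a scale left at the end is therefore at most $\exp(-4^H)\le1/(2\tau)$. Norms within a scale differ by less than a factor two, so these indices carry at most a $1/\tau$ fraction of its total norm.

Thus exceptional indices carry at most a $2/\tau$ fraction of the total norm of each axis. By (5), the singletons of Step 4 cost at most $2k\Phi_0/\tau\le2k\Phi^*$.

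*One product of classes.* For $1\le u\le\tau$, let $t(u)$ be the largest $t$ with $\tau_t\le u$. Consecutive values $\tau_t$ have ratio at most $2^H$. A set $I\subseteq Z$ of size $u$ therefore splits into at most $2^{H+1}$ parts of size at most $\tau_{t(u)}$. Lemmas 1(a) and 3(a) give

$$\nu(I)\ge2^{-H}u\,\rho_Z(t(u)).$$

If $\prod_ru_r\le\tau$, then $\sum_rt(u_r)\le H$. Lemma 2 and $1+\ell\le4^H$ now yield

$$\nu(S)\ge8^{-kH}|S|\,\rho(\mathbf Z)\qquad\text{for all }S\subseteq\mathbf Z\text{ with }|S|\le\tau. \tag{6}$$

Let $\Pi^*$ be an optimal grouping. By Lemmas 1(b) and 3(b), followed by (6), the grid placed on $\mathbf Z$ costs at most

$$8^{kH}|\mathbf Z|\,\rho(\mathbf Z)\le64^{kH}\sum_{S\in\Pi^*}\nu(S\cap\mathbf Z). \tag{7}$$

*Summation.* On axis $r$, Step 2 processes at most $L_r+\ell\le4^HL_r$ scales, and so creates at most $64^HL_r$ classes. There are thus at most $64^{kH}W$ products of classes. By Lemma 1(a),

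$$\sum_{\mathbf Z}\nu(S\cap\mathbf Z)\le8^{kH}\sqrt W\,\nu(S).$$

Summing (7) and adding the exceptional cells gives

$$\Phi(\Pi)\le\big(2^{9kH}\sqrt W+2k\big)\Phi^*\le2^{10kH}\sqrt W\,\Phi^*.\qquad∎$$

### C. Proof of Theorem 2

Run $\mathrm{Greedy}([n_r],\tau)$ on axis $r$. Its prices sum to at least $\Phi^*(A_r)$. Let $\alpha$ be the largest price, and put the indices with price in $(2^{-\sigma-1}\alpha,2^{-\sigma}\alpha]$ into one bucket $Z$, with $w_Z=2^{-\sigma-1}\alpha$.

Keep only the buckets with $2^\sigma\le n_r$. The discarded prices sum to less than $\alpha$, so the retained buckets satisfy

$$\sum_Z|Z|w_Z\ge\Phi^*(A_r)/4.$$

All prices lie between $\min_i\|a_i^r\|/\sqrt\tau$ and $\max_i\|a_i^r\|$. Hence at most $L_r(1+\ell)$ retained buckets are nonempty.

By (3), Lemma 2 applies to every product $\mathbf Z$ of buckets, with the constant functions $w_Z$. Together with Lemma 1(a), this gives

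$$4^{-k}\prod_r\Phi^*(A_r)\le(1+\ell)^{k-1}\sum_{S\in\Pi^*}\sum_{\mathbf Z}\nu(S\cap\mathbf Z)\le(1+\ell)^{3k/2}\sqrt W\,\Phi^*.$$

The first claim follows because $\Phi_0(\Sigma)=\prod_r\Phi_0(A_r)$.

For the second, choose $r$ maximizing $\Gamma(A_r)$ and repeat an optimal grouping of $A_r$ on every line along axis $r$. This grouping has gain

$$\Gamma(A_r)\ge\frac{\Gamma(\Sigma)^{1/k}}{4(1+\ell)^{3/2}W^{1/(2k)}}.$$

Its cost is $\Phi^*\,\Gamma(\Sigma)/\Gamma(A_r)$, and $\Gamma(\Sigma)\le\sqrt\tau$ by (5). ∎

## VI. Worst-Case Results

This section shows that both theorems are essentially tight for weight matrices, and then turns to the log-determinant. Throughout, $k=2$.

**Theorem 3.** *For all sufficiently large $\tau$, there are positive semidefinite $A,B$ with unit diagonal and order at most $\tau^2$ such that every box grouping of $A\otimes B$ has cost at least $2^{\sqrt{\log_2\tau}/9}\,\Phi^*$.*

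**Theorem 4.** *For every $\tau\ge2$, there are unit-diagonal factors for which every line grouping costs $\Omega(\tau^{1/4})\,\Phi^*$. There are also unit-diagonal factors for which every grid costs $\Omega(\tau^{1/4}/\log^4\tau)\,\Phi^*$.*

### A. Vector Families with a Prescribed Profile

We use two facts about a family $S$ of unit vectors. First, if $\sum_{v\in S}vv^\top$ is $\beta$ times an orthogonal projection, we call $S$ *$\beta$-tight*. In that case

$$\nu(S)=|S|/\sqrt\beta. \tag{8}$$

Second, define the *crowding* $\chi(S)=\max_{v\in S}\sum_{v'\in S}\langle v,v'\rangle^2$. For the Gram matrix $G$, Hölder's inequality gives $(\operatorname{tr}G)^3\le(\operatorname{tr}G^{1/2})^2\operatorname{tr}G^2$. Therefore

$$\nu(S)\ge|S|/\sqrt{\chi(S)}. \tag{9}$$

Fix an integer $K\ge2$ and a word $\omega$ of length $h$ in the letters $\mathsf O,\mathsf R$, with $K^h\le\tau$. Let $c_\omega(s)$ and $o_\omega(s)$ count the letters $\mathsf R$ and $\mathsf O$ among its first $s$ letters. Interpolate both linearly on $[0,h]$.

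Start from one unit vector $E_0$ in $\mathbb R$, and form $E_s$ from $K$ copies of $E_{s-1}$:

- if $\omega_s=\mathsf O$, place the copies in mutually orthogonal spaces;
- if $\omega_s=\mathsf R$, keep them in the same space and apply an independent Haar orthogonal matrix to each.

By induction, $E_s$ has $K^s$ members and is a union of $K^{c_\omega(s)}$ orthonormal bases of a space of dimension $K^{o_\omega(s)}$. The final family $E(\omega)=E_h$ is partitioned into isometric copies of $E_s$, called *level-$s$ clusters*. Each is $K^{c_\omega(s)}$-tight.

Put $\Lambda=5\ln\tau$. For a fixed unit vector $v$ and a uniform unit vector $\xi$ in $\mathbb R^d$, the spherical cap bound [17, Lemma 2.2] gives

$$\Pr\big[\langle v,\xi\rangle^2>\Lambda/d\big]\le2e^{-\Lambda/2}. \tag{10}$$

At each level there are at most $\tau^2/2$ pairs, and $\tau^2e^{-\Lambda/2}<1$. We can therefore fix the orthogonal matrices so that two distinct members whose smallest common cluster has level $g$ satisfy

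$$\langle e,e'\rangle^2\le\Lambda K^{-o_\omega(g)}. \tag{11}$$

Since $c_\omega$ and $o_\omega$ are nondecreasing and sum to the identity,

$$\min\{g,s\}-o_\omega(g)\le c_\omega(s)\qquad(0\le g,s\le h). \tag{12}$$

Let $I\subseteq E(\omega)$ have size $K^s$, with $s$ real. A given member of $I$ has at most $K^{\min\{g,s\}}$ partners in $I$ at level $g$. Summing (11) over levels and using (12) gives

$$\chi(I)\le(1+h\Lambda)K^{c_\omega(s)}. \tag{13}$$

### B. Rectangles: Proof of Theorem 3

We build $M$ row classes and $M$ column classes. Every mismatched pair of classes will have a cheap rectangle shape. Matched pairs will have none, but an irregular group can combine cells from all $M$ of them.

*Construction.* Let $p\ge1$ be the largest integer with $p+18p^2\le\ell$. Set

$$M=2^p,\quad K=M^3,\quad h=4p,\quad D=K^{2p},\quad Q=\lfloor\tau/D^2\rfloor.$$

Then $K^h=D^2$ and $\tau\ge MD^3$. Hence $Q\ge MD$ and $QD^2\le\tau<2QD^2$.

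Let $\Omega$ be the set of $M$ words formed from $p$ consecutive pieces, each equal to $\mathsf{ROOR}$ or $\mathsf{ORRO}$. For distinct $\omega,\omega'\in\Omega$, there is an integer $s$ with

$$c_\omega(s)-c_{\omega'}(s)=1. \tag{14}$$

Indeed, in a piece where the words differ, either the first or the third position works. The reversed word $\bar\omega$ satisfies

$$c_{\bar\omega}(h-s)=2p-c_\omega(s). \tag{15}$$

The row classes are $X_\omega=E(\omega)$, for $\omega\in\Omega$, all placed in the same space $\mathbb R^D$.

For the columns, fix orthonormal bases $F_1,\dots,F_D$ of $\mathbb R^Q$ such that vectors in different bases have squared inner product at most $\Lambda/Q$. These exist by (10), because $QD\le\tau$. Write $E(\bar\omega)\subset\mathbb R^D$ as a union of orthonormal bases $B_{\omega,1},\dots,B_{\omega,D}$, and define

$$Y_\omega=\{f\otimes e:\ f\in F_q,\ e\in B_{\omega,q},\ q\in[D]\}.$$

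Let $A$ and $B$ be the Gram matrices of the disjoint unions of the $X_\omega$ and of the $Y_\omega$. Their orders are $MD^2$ and $MQD^2$, both at most $\tau^2$. Each product $X_\omega\times Y_{\omega'}$ has $N=QD^4$ cells.

*A cheap grouping.* For $\omega\ne\omega'$, choose $s$ as in (14). Partition $X_\omega$ into its level-$s$ clusters. Partition $Y_{\omega'}$ according to the level-$(h-s)$ cluster containing $e$.

Each part of $Y_{\omega'}$ has $QK^{h-s}$ members. It is $K^{2p-c_{\omega'}(s)}$-tight, by (15) and the identity $\sum_{f\in F_q}ff^\top=I$. The resulting rectangles have $QD^2\le\tau$ cells and are $DK$-tight. By (8), all mismatched pairs together cost at most

$$M^2N/\sqrt{DK}=N\sqrt{M/D}.$$

For the matched pairs, use one group for each $q\in[D]$ and $f\in F_q$:

$$S_{q,f}=\bigcup_{\omega\in\Omega}X_\omega\times\{f\otimes e\in Y_\omega:\ e\in B_{\omega,q}\}.$$

These groups partition the matched cells, and each has $MD^3\le\tau$ cells. Each is a union of $MD$ orthonormal bases of $\mathbb R^D\otimes f\otimes\mathbb R^D$. Their total cost is $MN/\sqrt{MD}$. Thus

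$$\Phi^*\le2N\sqrt{M/D}. \tag{16}$$

*Every box grouping is expensive.* First consider nonempty $I\subseteq X_\omega$ and $J\subseteq Y_\omega$ with $|I||J|\le\tau$. Write $|I|=K^s$, so that $|J|<2QK^{h-s}$.

Fix $f\otimes e\in J$. Other members with the same basis index $q$ are orthogonal to it. For each remaining member $f'\otimes e'$, let $g$ be the level of the smallest cluster containing $e$ and $e'$. At most $2QK^{\min\{g,h-s\}}$ members of $J$ have a given level $g$. By (11), each has squared inner product at most $\Lambda^2/(QK^{o_{\bar\omega}(g)})$ with $f\otimes e$.

Put $C=1+2h\Lambda^2$. Then (12) and (15) give

$$\chi(J)\le CK^{2p-c_\omega(s)}.$$

By (13), $\chi(I)\chi(J)\le C^2D$. Hence (9) yields

$$\nu(I)\nu(J)\ge\frac{|I||J|}{C\sqrt D}. \tag{17}$$

Now let $I\times J$ be any rectangle with at most $\tau$ cells. Lemma 1(a) and the Cauchy–Schwarz inequality give

$$\nu(I)\nu(J)\ge\sum_{\omega\in\Omega}\nu(I\cap X_\omega)\,\nu(J\cap Y_\omega).$$

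By (17), the rectangle costs at least $1/(C\sqrt D)$ for each matched cell it contains. Every box grouping therefore costs at least $MN/(C\sqrt D)$.

Comparison with (16) gives a ratio of at least $2^{p/2}/(2C)$. Since $p\ge\sqrt{\ell/18}-2$ and $C=O(\ell^{5/2})$, this is at least $2^{\sqrt{\ell/72}-O(\log\ell)}$, which exceeds $2^{\sqrt\ell/9}$ for large $\tau$. ∎

### C. Lines and Grids: Proof of Theorem 4

For lines, let $A=B$ be the all-ones matrix of order $u=\lfloor\sqrt\tau\rfloor$. A single group containing all cells costs $u$. In a line grouping, each group has at most $u$ cells, so the cost is at least $u^{3/2}$.

For grids, take $K=2$ and $h=\lfloor\ell\rfloor$. For $u=0,\dots,h$, let $X_u$ consist of

$$m_u=\lceil2^{(h-u)/4}\rceil$$

copies of $E(\mathsf O^u\mathsf R^{h-u})$. Place all copies in mutually orthogonal spaces, and let $A=B$ be the Gram matrix of their union.

On $X_u\times X_v$ with $u\le v$, form each group from one copy in $X_u$ and one column. These groups have $2^h\le\tau$ cells and are $2^{h-u}$-tight. Their total cost is

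$$m_um_v4^h\,2^{-(h-u)/2}\le4^{h+1}.$$

Treat $u>v$ symmetrically. This gives $\Phi^*\le(h+1)^24^{h+1}$.

Now consider a grid whose largest row and column parts have sizes $a$ and $b$, so that $ab\le\tau$. Put $u=\lfloor\log_2a\rfloor$ and $v=\lfloor\log_2b\rfloor$. Then $u+v\le h$.

By (13), every subset of $X_u$ with at most $a$ members has crowding at most $2(1+h\Lambda)$. The same holds for $X_v$ and $b$. Restricting the grid to $X_u\times X_v$ and applying (9) shows that it costs at least

$$\frac{m_um_v4^h}{2(1+h\Lambda)}\ge\frac{2^{h/4}\,4^h}{2(1+h\Lambda)}.$$

Dividing by the bound on $\Phi^*$ completes the proof. ∎

### D. The Log-Determinant Score

Define

$$\Psi(\Pi)=\sum_{S\in\Pi}\ln\det(I+\Sigma_S/\lambda).$$

When $\Sigma$ is the accumulated gradient outer product, this is the log-determinant term in [1, Thm. 1]. For layers of size polynomial in $\tau$, Theorem 1 bounds the loss of rectangles under $\Phi$ by $\tau^{o(1)}$, whatever the diagonals. No such bound holds for $\Psi$.

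**Theorem 5.** *For every $\tau\ge2$ and $\lambda>0$, there is a positive semidefinite $A$ of order at most $\tau^{6/5}$ such that every box grouping $\Pi$ of $A\otimes A$ satisfies*

$$\Psi(\Pi)\ge\Omega(\tau^{1/10})\min_{\Pi'}\Psi(\Pi'),$$

*where the minimum is over all groupings.*

*Proof.* By scaling, assume $\lambda=1$. Let $M=\lfloor\tau^{1/5}\rfloor$, and let $e_0,\dots,e_{M^5}$ be orthonormal. For a large number $z$, let $A$ be the Gram matrix of

$$a_{x,i}=z^{(x+1)/2}e_0+z^{-x/2}e_i,\qquad x\in[M],\ i\in[M^5].$$

The vector $a_{x,i}\otimes a_{y,j}$ has squared coordinates

$$z^{x+y+2},\qquad z^{y-x+1},\qquad z^{x-y+1},\qquad z^{-x-y}$$

along $e_0\otimes e_0$, $e_i\otimes e_0$, $e_0\otimes e_j$ and $e_i\otimes e_j$, respectively. Call a cell *matched* if $x=y$.

For the upper bound, apply Hadamard's inequality to $I+\sum_{c\in S}v_cv_c^\top$, whose determinant equals $\det(I+\Sigma_S)$. As $z\to\infty$, each coordinate contributes at most its largest positive exponent times $\ln z$, plus $O(1)$. We use two kinds of groups.

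- Split $[M^5]$ into intervals of length $M^2$. For each pair of intervals $U,V$, group all matched cells with $i\in U$ and $j\in V$. There are $M^6$ such groups, each of size $M^5$ and with total exponent at most $2M^2+2M+2\le6M^2$.
- For $x<y$, group the cells with fixed $(x,i,y)$. For $x>y$, group those with fixed $(x,y,j)$. There are at most $M^7$ such groups, each of size $M^5$ and with total exponent at most $3M+2\le5M$.

Hence $\min\Psi\le12M^8\ln z$ for sufficiently large $z$.

For the lower bound, suppose that a rectangle $I\times J$ of size at most $\tau$ contains $w$ matched cells, involving $u$ values of $i$ and $v$ values of $j$. Then $w\le u|J|$ and $w\le v|I|$, so $\max\{u,v\}\ge w/\sqrt\tau$.

Choose $u$ matched cells with distinct $i$. Their coordinates along the vectors $e_i\otimes e_0$, $i\ge1$, show that their Gram matrix is at least $zI$. By interlacing, the rectangle contributes at least $u\ln z$ to $\Psi$. By symmetry, it also contributes at least $v\ln z$.

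There are $M^{11}$ matched cells, so every box grouping has $\Psi\ge M^{11}\ln z/\sqrt\tau$. Since $\tau<(2M)^5$, the ratio is at least $\sqrt M/72$. ∎

## VII. Conclusion

We determined the worst-case loss of the natural mini-block strategies for the AdaGrad bound in the Kronecker model. For weight matrices with constant-diagonal factors, line groupings and single grids lose $\tau^{1/4}$ up to logarithms. Letting the rectangle shape vary across the layer reduces the loss to $2^{\Theta(\sqrt{\log\tau})}$. This conclusion depends on the score, since it fails for the damped log-determinant with general diagonals.

The results compare convergence bounds rather than observed training speed, and their constants are too large to be informative at $\tau=16$ or $32$. It remains open whether the factor $\sqrt W$ is necessary and whether a comparable grouping can be found in time polynomial in $\tau$ and the layer size.
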